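# A Short Proof of Near-Optimal Sample Complexity Bounds for Constrained Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Li and Yang analyzed a model-based primal–dual algorithm for constrained average-reward Markov decision processes (CAMDPs) with a generative model. Assuming a policy-wise variance condition, they showed that $\widetilde O(SA(B+H)/\varepsilon^2)$ samples suffice under relaxed feasibility and $\widetilde O(SA(B+H)/(\varepsilon^2\zeta^2))$ under strict feasibility. Here $H$ bounds bias spans, $B$ bounds transient times, and $\zeta$ is the Slater margin. We give a short, self-contained proof of both bounds for the same algorithm and parameters, without the variance condition. Integration over one coordinate of the reward perturbation replaces the action-gap and covering arguments. One second-moment inequality replaces the Bernstein hierarchy. We also derive the accompanying lower bounds from a single construction.

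## 1 Introduction

In many applications of reinforcement learning, an agent must earn reward while respecting a long-run limit on risk or resource use. Constrained MDPs (Altman, 1999) with the average-reward criterion (Puterman, 1994) model such problems. Their statistical difficulty is commonly studied with a generative model, which returns a sampled transition from any requested state–action pair.

For unconstrained multichain MDPs, Zurek and Chen (2024) obtained the rate $\widetilde\Theta(SA(B+H)/\varepsilon^2)$, with $H$ the span of the optimal bias. Wei, Li and Yang (2025), henceforth WLY, treated the constrained problem. Their main result is the pair of upper bounds quoted in the abstract (their Theorems 4 and 5).

The central difficulty is that the algorithm selects policies by optimizing $r+\lambda c$ in an empirical model, then evaluates $r$ and $c$ separately on the same samples. WLY handle this in four stages. They import an action-gap lemma from Vaswani et al. (2022), cover the selected policy by a grid of absorbing MDPs, verify logarithmically many levels of Bernstein inequalities, and invoke the recursion of Li et al. (2020). The remaining variance term is bounded by assumption. We show that two elementary lemmas and one calculation can replace all of this.

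**Contributions.**

- **Decoupling by integration.** An event concerning the samples of one row that is unlikely for every fixed policy is also unlikely for the selected policy, up to a polynomial factor (Lemma 7). The proof needs no gap, net or stability estimate.
- **Concentration without a hierarchy.** One self-bounding inequality, applied to the bias, the hitting time and the gain, compares empirical discounted values directly with true gains (Theorem 1). It needs no variance assumption.
- **The main theorem.** Both upper bounds follow from the dual regret bound (Theorems 3 and 4), without strong duality or sensitivity analysis. The proof assumes only textbook facts about finite MDPs.
- **Lower bounds.** One testing argument gives both lower bounds (Theorems 5 and 6). We also show that, when $B$ and $H$ are imposed separately, the dependence on $B$ stops at $B=H/(\varepsilon\zeta)$.

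### 1.1 Related Work

The algorithm and the rates are due to WLY, who build on the discounted framework of Vaswani et al. (2022). Liu et al. (2025) reduce discounted constrained problems to black-box planning and evaluation. Following that route here would still require the multichain analysis inside the black boxes.

The observation that one transition row influences the empirical optimum through a single scalar is due to Agarwal et al. (2020). Li et al. (2020) combined it with reward perturbation. We keep this observation and integrate over the scalar where they discretize it. Exposing one perturbation coordinate at a time is familiar from the isolation lemma (Mulmuley et al., 1987), and our conclusion resembles a max-information bound (Dwork et al., 2015).

The closest simplification is that of Zurek and Chen (2026). They avoid the polynomial-size cover by a monotonicity argument, and they give a simplified error decomposition that pairs true value functions with empirical variances, as we do. Their main theorems concern the reward being optimized, in discounted or weakly communicating MDPs. Here we must control a second signal in a multichain MDP.

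Our telescoping of squares is a form of the total-variance argument of Azar et al. (2013), and self-bounding versions appear in, for example, Li et al. (2024). Treating transient states separately is an idea of Zurek and Chen (2024). Lemma 8 is a known exponential inequality (Cesa-Bianchi et al., 2007; Wintenberger, 2017). Mixing with a Slater policy is also standard; see, for example, Lu (2026).

The hard instances combine the routing tree of Jaksch et al. (2010) and Lattimore and Szepesvári (2020, Chapter 38), the absorbing construction of Zurek and Chen (2024), and the safe action used by WLY.

## 2 Problem Formulation

We use the setting of WLY. There are $S$ states, $A$ actions, an unknown kernel $P$, known signals $r,c:\mathcal S\times\mathcal A\to[0,1]$, a threshold $b\in[0,1]$ and an initial distribution $s$. A *row* is a state–action pair $z=(x,a)$.

For a stationary deterministic policy $\pi$ and $q\in\{r,c\}$, the gain $\rho_q^\pi\in[0,1]^{\mathcal S}$ and the bias $h_q^\pi$ satisfy

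$$
P_\pi\rho_q^\pi=\rho_q^\pi,\qquad (I-P_\pi)h_q^\pi=q_\pi-\rho_q^\pi. \tag{1}
$$

On each recurrent class, the gain is constant and the bias has stationary mean zero. Let $\tau^\pi(x)$ be the expected time to reach a recurrent state from $x$. Writing $\operatorname{sp}(f)=\max f-\min f$, we assume known bounds

$$
\operatorname{sp}(h_r^\pi)\le H,\qquad \operatorname{sp}(h_c^\pi)\le H,\qquad \max_x\tau^\pi(x)\le B \tag{2}
$$

for every deterministic $\pi$, with $L:=B+H\ge1$.

A *mixture* draws one deterministic policy at time zero and keeps it. Values extend linearly to mixtures and to initial distributions. The problem is assumed feasible, and its value is

$$
\rho^*=\max\{\rho_r^\pi(s):\ \pi\text{ a mixture},\ \rho_c^\pi(s)\ge b\}.
$$

This linear program over a simplex has one additional constraint, so it has an optimizer $\pi^*$ supported on at most two policies. Let $\pi_c^*$ be a deterministic maximizer of $\rho_c^\pi(s)$. For strict feasibility, the learner is given $\zeta>0$ with $\rho_c^{\pi_c^*}(s)\ge b+\zeta$. In particular, $\zeta\le1$.

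For each row $z$, the learner draws a collection $\mathcal D_z$ of $n$ independent transitions and forms the empirical row $\widehat P_z$. Thus $N_{\rm tot}=SAn$. For a discount factor $\gamma$, put $\beta=1-\gamma$ and define the normalized empirical value

$$
\widehat J_q^\pi=\beta(I-\gamma\widehat P_\pi)^{-1}q_\pi .
$$

## 3 Methodology

We analyze Algorithm 1 of WLY. Given $\beta,b',U,\omega,\varepsilon_{\rm opt}$, their remaining parameters are

$$
G=\max\{|b'|,|1-b'|\},\quad
T=\Big\lceil\frac{4U^2G^2}{\varepsilon_{\rm opt}^2}\Big\rceil,\quad
\eta=\frac{U}{G\sqrt T},\quad
\varepsilon_1=\min\Big\{U,\frac{\varepsilon_{\rm opt}}{3G\sqrt T}\Big\}.
$$

The multiplier grid is $\Lambda=(\varepsilon_1\mathbb Z\cap[0,U])\cup\{U\}$, so $|\Lambda|=O(T)$.

> **Algorithm 1 (WLY).**
>
> 1. Form $\widehat P$. Independently for each row, draw $Z(z)\sim\operatorname{Unif}[0,\omega]$. Set $\lambda_0=0$.
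> 2. For $t=0,\dots,T-1$:
>    - Find a deterministic policy $\widehat\pi_{\lambda_t}$ maximizing $\widehat J^\pi_{r+Z+\lambda_tc}$ at every state.
>    - Put $g_t=\widehat J_c^{\widehat\pi_{\lambda_t}}(s)-b'$.
>    - Project $\lambda_t-\eta g_t$ onto $[0,U]$ and round to a nearest point $\lambda_{t+1}\in\Lambda$.
> 3. Return the uniform mixture $\widehat\pi$ of these $T$ policies.

Tie-breaking is irrelevant. If $\pi(x)\ne\pi'(x)$, the perturbed value of $\pi$ at $x$ is strictly increasing in $Z(x,\pi(x))$, while that of $\pi'$ does not depend on this variable. Hence the optimizer $\widehat\pi_\lambda$ is almost surely unique for every $\lambda\in\Lambda$.

Call a deterministic policy *covered* if it equals $\pi_c^*$, lies in the support of $\pi^*$, or equals $\widehat\pi_\lambda$ for some $\lambda\in\Lambda$. Put

$$
K=\frac{1+\omega+U}{\beta\omega}.
$$

**Theorem 1 (Cross-signal concentration).** *Let $\beta L\le1$ and $\alpha,\delta\in(0,1)$. If*

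$$
n\ge\frac{484L}{\alpha^2}\log\frac{10SA(K|\Lambda|+3)}{\delta}, \tag{3}
$$

*then with probability at least $1-\delta$, every mixture $\pi$ of covered policies satisfies*

$$
\|\widehat J_q^\pi-\rho_q^\pi\|_\infty\le\beta H+\alpha,\qquad q\in\{r,c\}.
$$

The proof is in Appendix B. The next statement is deterministic and is proved in Appendix A.

**Theorem 2 (Primal–dual guarantee).** *Let $\bar\pi$ be a mixture with $\rho_c^{\bar\pi}(s)\ge b'+\kappa$. Suppose that $|\widehat J_q^\pi(s)-\rho_q^\pi(s)|\le\kappa$ for $q\in\{r,c\}$ and $\pi\in\{\bar\pi,\widehat\pi\}$. Then, for every $\lambda\in[0,U]$,*

$$
\rho_r^{\bar\pi}(s)-\rho_r^{\widehat\pi}(s)+\lambda\big(b'-\kappa-\rho_c^{\widehat\pi}(s)\big)\le2\kappa+\omega+\varepsilon_{\rm opt}. \tag{4}
$$

## 4 Upper Bound under Relaxed Feasibility

The parameters of WLY are

$$
\beta=\frac{\varepsilon}{16L},\qquad b'=b-\frac\varepsilon4,\qquad U=\frac{18}\varepsilon,\qquad \omega=\frac\varepsilon{16},\qquad \varepsilon_{\rm opt}=\frac\varepsilon4.
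$$

**Theorem 3 (Relaxed feasibility).** *There is a universal constant $C$ with the following property. For $\varepsilon,\delta\in(0,1)$ and*

$$
n\ge C\,\frac{B+H}{\varepsilon^2}\log\frac{2SA(B+H)}{\varepsilon\delta},
$$

*the output of Algorithm 1 satisfies $\rho_r^{\widehat\pi}(s)\ge\rho^*-\varepsilon$ and $\rho_c^{\widehat\pi}(s)\ge b-\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Both $K$ and $|\Lambda|$ are polynomially bounded in $L$ and $1/\varepsilon$, so (3) holds with $\alpha=\varepsilon/16$. On the event of Theorem 1, apply Theorem 2 with $\kappa=\varepsilon/8$ and $\bar\pi=\pi^*$:

$$
\rho^*-\rho_r^{\widehat\pi}(s)+\lambda\Big(b-\frac{3\varepsilon}8-\rho_c^{\widehat\pi}(s)\Big)\le\frac{9\varepsilon}{16}.
$$

Taking $\lambda=0$ gives the reward bound. Since gains lie in $[0,1]$, taking $\lambda=U$ gives $\rho_c^{\widehat\pi}(s)\ge b-3\varepsilon/8-2/U\ge b-\varepsilon$. ∎

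## 5 Upper Bound under Strict Feasibility

Here the parameters of WLY are

$$
\beta=\frac{\varepsilon\zeta}{128L},\qquad b'=b+\frac{\varepsilon\zeta}{32},\qquad U=\frac8\zeta,\qquad \omega=\frac\varepsilon{16},\qquad \varepsilon_{\rm opt}=\frac{\varepsilon\zeta}{128}.
$$

**Theorem 4 (Strict feasibility).** *There is a universal constant $C$ with the following property. For $\varepsilon,\delta\in(0,1)$ and*

$$
n\ge C\,\frac{B+H}{\varepsilon^2\zeta^2}\log\frac{2SA(B+H)}{\varepsilon\zeta\delta},
$$

*the output of Algorithm 1 satisfies $\rho_r^{\widehat\pi}(s)\ge\rho^*-\varepsilon$ and $\rho_c^{\widehat\pi}(s)\ge b$ with probability at least $1-\delta$.*

*Proof.* Now (3) holds with $\alpha=\varepsilon\zeta/384$. Work on the event of Theorem 1, and set $\kappa=\varepsilon\zeta/96\ge\beta H+\alpha$. Then $b'=b+3\kappa$. The mixture

$$
\bar\pi=\Big(1-\frac\varepsilon{24}\Big)\pi^*+\frac\varepsilon{24}\pi_c^*
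$$

has reward at least $\rho^*-\varepsilon/24$ and constraint value at least $b+4\kappa=b'+\kappa$. With $v=b-\rho_c^{\widehat\pi}(s)$, Theorem 2 gives

$$
\rho^*-\rho_r^{\widehat\pi}(s)+\lambda(2\kappa+v)
\le\varepsilon\Big(\frac1{24}+\frac1{48}+\frac1{16}+\frac1{128}\Big)<\frac\varepsilon6.
$$

Taking $\lambda=0$ gives the reward bound. Since $2\kappa U=\varepsilon/6$, taking $\lambda=U$ gives

$$
\rho_r^{\widehat\pi}(s)>\rho^*+8v/\zeta. \tag{5}
$$

If $v>0$, the mixture $(\zeta\widehat\pi+v\pi_c^*)/(\zeta+v)$ is feasible, so its reward is at most $\rho^*$. Hence $\rho_r^{\widehat\pi}(s)\le(1+v/\zeta)\rho^*\le\rho^*+v/\zeta$, contradicting (5). Therefore $v\le0$. ∎

## 6 Lower Bound for Weakly Communicating CAMDPs

In this section and the next, $0<\varepsilon<1$ and $0<\zeta\le1/4$. An algorithm *succeeds* on an instance if it stops almost surely and, with probability at least $3/4$, returns a feasible mixture with reward at least $\rho^*-\varepsilon/48$.

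**Theorem 5 (Weakly communicating CAMDPs).** *Let $S\ge16$, $A\ge3$ and $D\ge\lceil\log_{A-1}S\rceil$. There is a family of communicating CAMDPs with Slater margin exactly $\zeta$, diameter at most $9D$, transient times at most $3D$, and largest bias span in $[D,6D]$, with the following property. Every algorithm, adaptive or not, that succeeds on the whole family uses at least*

$$
\frac{SAD}{192\,\varepsilon^2\zeta^2}
$$

*samples in expectation on some member.*

This is Theorem 6 of WLY with explicit constants. In the proof (Appendix C), one hidden row raises both gains by order $\varepsilon\zeta$. The constraint converts this into a reward advantage of order $\varepsilon$, so a successful algorithm must put substantial weight on that row.

## 7 Lower Bound for General CAMDPs

An algorithm is *balanced* if it draws equally many samples from every row.

**Theorem 6 (General CAMDPs).** *Let $S\ge4$, $A\ge16$, $B,H\ge1$ and $B'=\min\{B,H/(\varepsilon\zeta)\}$. A balanced algorithm that succeeds on every CAMDP satisfying (2) with Slater margin $\zeta$ requires*

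$$
N_{\rm tot}\ge\frac{SA(B'+H)}{96\,\varepsilon^2\zeta^2}.
$$

The proof is in Appendix C. WLY state their Theorem 7 with $B$ in place of $B'$. In each of their two hard families, the transient time and the bias span have the same order. Their argument therefore concerns the class in which both parameters are $O(B+H)$. Theorem 6 recovers that result when both bounds are set to $\max\{B,H\}$.

If the two bounds in (2) are imposed separately, $B'$ cannot be replaced by $B$. Remark 10 shows that $\widetilde O(SAH/(\varepsilon\zeta)^3)$ samples suffice however large $B$ is. Together with Theorem 4, this makes Theorem 6 tight up to logarithms for all $B,H\ge1$.

## 8 Conclusion

The guarantees of WLY hold for their algorithm under the structural bounds (2), with one logarithmic factor and no variance condition. Bounded density of the perturbation controls the dependence between the selected policy and the samples. The remaining statistical work is a second-moment calculation for one Markov chain.

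## Appendix A. Proof of the Primal–Dual Guarantee

*Proof of Theorem 2.* We start with the usual gradient-descent estimate (Zinkevich, 2003). Projection is nonexpansive, $|g_t|\le G$, and rounding changes a squared distance within $[0,U]$ by at most $2U\varepsilon_1$. Hence

$$
(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\eta(\lambda_t-\lambda)g_t+\eta^2G^2+2U\varepsilon_1.
$$

Summing over $t$ gives

$$
\frac1T\sum_{t<T}(\lambda_t-\lambda)g_t
\le\frac{U^2}{2\eta T}+\frac{\eta G^2}2+\frac{U\varepsilon_1}\eta
=\frac{UG}{\sqrt T}+\varepsilon_1G\sqrt T\le\varepsilon_{\rm opt}. \tag{6}
$$

The hypotheses imply $\widehat J_c^{\bar\pi}(s)\ge b'$. Since $0\le Z\le\omega$, the optimality of $\widehat\pi_{\lambda_t}$ yields

$$
\widehat J_r^{\bar\pi}(s)\le\widehat J_r^{\widehat\pi_{\lambda_t}}(s)+\omega+\lambda_tg_t.
$$

Averaging and using (6), we obtain

$$
\widehat J_r^{\bar\pi}(s)-\widehat J_r^{\widehat\pi}(s)+\lambda\big(b'-\widehat J_c^{\widehat\pi}(s)\big)\le\omega+\varepsilon_{\rm opt}.
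$$

Each of the three empirical values is within $\kappa$ of its gain, which proves (4). ∎

## Appendix B. Concentration Inequalities

**Lemma 7 (Decoupling by integration).** *Fix $\lambda\in\Lambda$ and a row $z$. For each deterministic policy $\pi$, let $F_\pi$ be a set of possible values of $\mathcal D_z$ with $\Pr(\mathcal D_z\in F_\pi)\le p$. Then*

$$
\Pr(\mathcal D_z\in F_{\widehat\pi_\lambda})\le Kp.
$$

*Proof.* For $u\in\mathbb R$, let $Q_u$ solve

$$
Q_u(z)=u,\qquad
Q_u(z')=(r+Z+\lambda c)(z')+\gamma\sum_y\widehat P_{z'}(y)\max_aQ_u(y,a)\quad(z'\ne z).
$$

The solution exists and is unique by contraction. Let $\pi_u$ be its greedy policy, with ties broken in a fixed order. These equations involve neither $\mathcal D_z$ nor $Z(z)$. The optimal action-value function $Q$ of the perturbed empirical MDP solves them with $u=Q(z)$. Thus, almost surely,

$$
\widehat\pi_\lambda=\pi_{Q(z)},\qquad 0\le Q(z)\le\frac{1+\omega+U}{\beta}=\omega K.
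$$

Condition on all samples and on all coordinates of $Z$ except $Z(z)$. This fixes the set $\{u:\mathcal D_z\in F_{\pi_u}\}$.

The return from playing $z$ and then following a given policy is affine in $Z(z)$. Its slope is the expected discounted number of visits to $z$, which is at least one. Since $Q(z)$ is the maximum of these returns, increasing $Z(z)$ by $t$ increases $Q(z)$ by at least $t$. Therefore $Q(z)$ has conditional density at most $1/\omega$. Taking expectations and using Fubini's theorem,

$$
\Pr(\mathcal D_z\in F_{\widehat\pi_\lambda})\le\frac1\omega\int_0^{\omega K}\Pr(\mathcal D_z\in F_{\pi_u})\,du.
$$

For fixed $u$, the policy $\pi_u$ is independent of $\mathcal D_z$, so the integrand is at most $p$. ∎

**Lemma 8 (One row and one function).** *Fix a row $z=(x,a)$, a function $f$ with $\operatorname{sp}(f)\le1$, and $0<\theta\le1/2$. With probability at least $1-2e^{-n\theta^2/L}$,*

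$$
|(\widehat P_z-P_z)f|\le\theta\Big(\sum_y\widehat P_z(y)\big(f(y)-f(x)\big)^2+\frac1L\Big). \tag{7}
$$

*Proof.* Let $X_1,\dots,X_n$ be the samples. Fix a sign and put $Y_i=\pm\theta(f(X_i)-f(x))$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb E e^{Y_i-Y_i^2}\le1+\mathbb EY_i\le e^{\mathbb EY_i}$. By independence and Markov's inequality,

$$
\Pr\Big(\sum_i(Y_i-\mathbb EY_i-Y_i^2)>n\theta^2/L\Big)\le e^{-n\theta^2/L}.
$$

Divide the inequality inside the probability by $n\theta$ and take a union bound over the two signs. ∎

*Proof of Theorem 1.* Set $\theta=\alpha/22$.

**Step 1: the good event.** For each deterministic $\pi$, the five functions

$$
\rho_r^\pi,\qquad\rho_c^\pi,\qquad h_r^\pi/L,\qquad h_c^\pi/L,\qquad\tau^\pi/L
$$

are nonrandom and have span at most one. For a fixed row $z$, let $F_\pi$ consist of the samples for which (7) fails for at least one of them. Lemma 8 bounds its probability by $p=10e^{-n\theta^2/L}$.

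Apply Lemma 7 to each $\widehat\pi_\lambda$, and take a union bound over rows, multipliers and the at most three fixed policies. By (3), outside an event of probability $SA(K|\Lambda|+3)p\le\delta$, inequality (7) holds at every row for all five functions of every covered policy. Almost surely, each $\widehat P_z$ is also supported within the support of $P_z$. The rest of the proof is deterministic.

**Step 2: a self-bounding inequality.** Fix a covered policy $\pi$ and a signal $q$. Write $P,\widehat P,q,\rho,h,\tau$ for the corresponding matrices and vectors. For an initial distribution $\nu$, define the probability row vector $\mu=\beta\nu(I-\gamma\widehat P)^{-1}$. Then $\nu\widehat J_q^\pi=\mu q$. From $\mu=\beta\nu+\gamma\mu\widehat P$ we get

$$
\mu(\widehat P-I)=\beta(\mu\widehat P-\nu)=\frac\beta\gamma(\mu-\nu). \tag{8}
$$

In particular, every function $f$ satisfies

$$
|\mu(\widehat P-I)f|\le\beta\operatorname{sp}(f). \tag{9}
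$$

Put $\mathcal E(f)=\mu|(\widehat P-P)f|$. Here and below, absolute values and products of functions are taken entrywise.

Let $f$ be one of the five functions. Let $\mathcal X$ be a set of states such that $|(I-P)f|\le\mathbf 1_{\mathcal X}/L$ and $(\widehat P-P)f$ vanishes outside $\mathcal X$. We claim that

$$
\mathcal E(f)\le2\theta\Big(\beta+\frac{3\mu(\mathcal X)}L\Big). \tag{10}
$$

Adding a constant to $f$ changes neither the hypotheses nor the claim, so assume $0\le f\le1$. The second moments in (7) form the nonnegative vector

$$
\Gamma=(\widehat P-I)f^2-2f\cdot(\widehat P-I)f.
$$

Apply (9) to $f^2$, and split $\widehat P-I=(P-I)+(\widehat P-P)$ in the second term. This gives $\mu\Gamma\le\beta+2\mu(\mathcal X)/L+2\mathcal E(f)$. Summing (7) over $x\in\mathcal X$ with weights $\mu(x)$ now yields

$$
\mathcal E(f)\le\theta\Big(\mu\Gamma+\frac{\mu(\mathcal X)}L\Big)
\le\theta\Big(\beta+\frac{3\mu(\mathcal X)}L\Big)+2\theta\,\mathcal E(f).
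$$

Since $2\theta\le1/2$, this proves (10).

**Step 3: three applications.** Let $\mathcal T$ be the set of transient states of $P$. Each recurrent class of $P$ is closed under both $P$ and $\widehat P$, and both $\tau$ and $\rho$ are constant on it. Hence $(\widehat P-P)\tau$ and $(\widehat P-P)\rho$ vanish outside $\mathcal T$.

*Bias.* By (1), $|(I-P)h|\le1$. Taking $f=h/L$ and $\mathcal X=\mathcal S$ in (10) gives

$$
\mathcal E(h)\le2\theta(\beta L+3)\le8\theta.
$$

*Hitting time.* We have $(I-P)\tau=\mathbf 1_{\mathcal T}$. By (9), and by (10) with $f=\tau/L$ and $\mathcal X=\mathcal T$,

$$
\mu(\mathcal T)=\mu(I-P)\tau\le\beta L+\mathcal E(\tau)\le\beta L+2\theta\big(\beta L+3\mu(\mathcal T)\big).
$$

Since $\theta\le1/22$, it follows that

$$
\mu(\mathcal T)\le2\beta L. \tag{11}
$$

*Gain.* We have $(I-P)\rho=0$. Taking $f=\rho$ and $\mathcal X=\mathcal T$ in (10), and using (11), gives

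$$
\mathcal E(\rho)\le14\theta\beta.
$$

Finally, (1) and (8) give

$$
\begin{aligned}
\mu q-\nu\rho
&=(\mu-\nu)\rho+\mu(I-P)h\\
&=\frac\gamma\beta\,\mu(\widehat P-P)\rho+\mu(\widehat P-P)h-\mu(\widehat P-I)h.
\end{aligned}
$$

The three terms have absolute values at most $14\theta$, $8\theta$ and $\beta H$. Their sum is therefore at most $\alpha+\beta H$ in absolute value. Since $\nu$ was arbitrary, the theorem holds for covered policies, and by linearity for their mixtures. ∎

This completes the proof of the upper bounds. Neither of the following remarks is needed for them.

**Remark 9 (Discounted values).** The same argument gives the discounted concentration statement of WLY (their Theorem 2). Let $V=(I-\gamma P)^{-1}q$ and

$$
\tilde h=V-\rho/\beta=(I-\gamma P)^{-1}(I-P)h.
$$

Inequality (9) for the true kernel gives $|\tilde h|\le H$. Consequently $|(I-P)\tilde h|=|q-\rho-\beta P\tilde h|\le2$. Using $\tilde h/(2L)$ in place of $h/L$ throughout gives $\mathcal E(\tilde h)\le16\theta$. Hence

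$$
|\mu q-\beta\nu V|=\gamma|\mu(\widehat P-P)V|\le\mathcal E(\rho)/\beta+\mathcal E(\tilde h)\le30\theta.
$$

Any $k$ fixed policies can be covered by replacing $3$ with $k$ in (3).

**Remark 10 (Very long transient times).** Let $H\ge1$, and run the algorithm of Section 5 with $\beta=\varepsilon\zeta/(128H)$. Theorem 1 then holds with $1/\beta$ in place of $L$, whatever $B$ is. Indeed, $B$ and $\tau$ are used only to prove (11), which is trivial when $\beta L=1$. The proof of Theorem 4 still applies because $\beta H\le\varepsilon\zeta/128$. Thus $n=\widetilde O(H/(\varepsilon\zeta)^3)$ suffices for strict feasibility.

## Appendix C. Proofs of the Lower Bounds

### C.1 Hard family

Fix $D\ge1$, and set $\Delta=\varepsilon\zeta$ and $b=1/2+\zeta$. The states are the vertices of a rooted tree together with two states $\oplus$ and $\ominus$. The process starts at the root $o$.

One *safe* action at $o$ is a self-loop with $(r,c)=(0,1/2+2\zeta)$. Every other action at an internal vertex moves deterministically to a child, and each child is reached by some action. Apart from the safe action, both signals equal $1/2$ on the tree, $1$ at $\oplus$ and $0$ at $\ominus$.

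In the reference instance $M_0$, each action at a leaf moves to $\oplus$ and to $\ominus$ with probability $1/(2D)$ each, and otherwise stays put. For a leaf row $z$, the instance $M_z$ changes these two probabilities, at $z$ only, to $(1+2\Delta)/(2D)$ and $(1-2\Delta)/(2D)$.

We use three variants.

- **(I)** The tree is $(A-1)$-ary with $S-2$ vertices, filled level by level from the left, and $D\ge\lceil\log_{A-1}S\rceil$. Its depth is at most $D$. The states $\oplus,\ominus$ move to $o$ with probability $1/D$ and otherwise stay put.
- **(II)** The tree consists of $o$ and one leaf $x$. The states $\oplus,\ominus$ move to $x$ with probability $1/D$ and otherwise stay put.
- **(III)** The tree is as in (II), and $\oplus,\ominus$ are absorbing.

In (II) and (III), add $S-4$ isolated absorbing states with zero signals.

A deterministic policy started at $o$ either takes the safe action or selects exactly one leaf row. By symmetry, selecting an unperturbed row gives both gains the value $1/2$. Selecting $z$ in $M_z$ gives both the value $1/2+d$, where $d/\Delta$ is the long-run fraction of time spent in $\{\oplus,\ominus\}$. This fraction is $D/(2D+j)$ in (I), for a leaf at depth $j$. It is $1/2$ in (II) and $1$ in (III). In every case

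$$
\Delta/3\le d\le\Delta\le\zeta.
$$

The safe action thus maximizes the constraint value, and the Slater margin is exactly $\zeta$.

### C.2 Testing reduction

Let $N_z$ be the number of queries to row $z$. Write $\mathbb P_0$ and $\mathbb P_z$ for the laws of the algorithm's run under $M_0$ and $M_z$. We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1): if the algorithm stops almost surely, every event $F$ determined by its run satisfies

$$
\mathbb E_0[N_z]\,\mathrm{KL}\big(P_z^{M_0}\,\|\,P_z^{M_z}\big)\ge\mathrm{kl}\big(\mathbb P_0(F),\mathbb P_z(F)\big). \tag{12}
$$

Here $\mathrm{kl}$ is the binary relative entropy.

**Lemma 11 (Cost of locating the row).** *Consider any variant with at least $16$ leaf rows. If an algorithm succeeds on all its instances, then $\mathbb E_0[N_z]\ge D/(32\Delta^2)$ for at least half of the leaf rows $z$.*

*Proof.* For a mixture, let $w_z$ be its weight on policies selecting $z$, and let $w=\sum_zw_z\le1$. In $M_z$ its reward is $w/2+dw_z$, and it is feasible exactly when

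$$
w\le\frac12+\frac{dw_z}{2\zeta}.
$$

A feasible mixture therefore has reward at most $1/4+\varphi w_z$, where $\varphi=d+d/(4\zeta)\ge\varepsilon/12$. Equality holds for the feasible choice $w=w_z=\zeta/(2\zeta-d)\in[1/2,1]$, so $\rho^*\ge1/4+\varphi/2$. Any feasible $\varepsilon/48$-optimal mixture must then have $w_z\ge1/4$.

Let $F_z$ be the event that the output has $w_z\ge1/4$. We have shown that $\mathbb P_z(F_z)\ge3/4$. At most four of these events occur together, so $\sum_z\mathbb P_0(F_z)\le4$. Hence at least half of the leaf rows have $\mathbb P_0(F_z)\le1/2$.

For these rows, the right side of (12) is at least $\mathrm{kl}(1/2,3/4)>1/8$. The row divergence is

$$
-\frac1{2D}\log(1-4\Delta^2)\le\frac{4\Delta^2}{D},
$$

and the claim follows. ∎

### C.3 Structural parameters

*Proof of Theorem 5.* Use variant (I). At least half of the tree's vertices are leaves, so there are at least $SA/3\ge16$ leaf rows. Summing Lemma 11 gives the sample bound.

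Under every policy, the root is reached from every state in expected time at most $3D$. The root is therefore recurrent, and transient times are at most $3D$. Summing (1) along a trajectory until it reaches the root gives $|h_q^\pi(y)-h_q^\pi(o)|\le3D$ for every state $y$, so all spans are at most $6D$. Equation (1) at $\oplus$ and $\ominus$ gives $h_q^\pi(\oplus)-h_q^\pi(\ominus)=D$.

From the root, any tree vertex can be reached in at most $D$ steps. Either of $\oplus,\ominus$ can be reached through an unperturbed row in two excursions on average, each of mean length at most $3D$. The diameter is thus at most $9D$. ∎

*Proof of Theorem 6.* Variants (II) and (III) have $A\ge16$ leaf rows. Whenever one of them satisfies (2), Lemma 11 and balanced sampling give $N_{\rm tot}\ge SAD/(32\Delta^2)$. Fix a policy and a signal, with bias $h$, and let $g\in[1/2,1/2+\Delta]$ be the gain at the leaf $x$.

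Take (II) with $D=H$. The set $\{x,\oplus,\ominus\}$ is a recurrent class, so transient times are at most $1\le B$. By (1),

$$
h(\oplus)-h(x)=D(1-g),\qquad h(x)-h(\ominus)=Dg.
$$

The interval $[h(\ominus),h(\oplus)]$ has length $D$. It contains $0$, which is the stationary mean of $h$ on this class and the bias of each absorbing state. It also contains $h(x)$ and $h(x)+1/2-g$, the latter being the bias of the root when the root is transient. Hence the span is $H$, and (2) holds.

If $B'\ge2$, take also (III) with $D=B'-1$. Here $\tau\le D+1\le B$ and $h=(1/2-g)\tau$. The span is at most $\Delta B'\le H$, so (2) holds again.

In all cases the sample bound holds with $D=\max\{H,B'-1\}$. Since $H\ge1$, this is at least $(B'+H)/3$. ∎
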